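# The Regret–Incentive Frontier of Decentralized Asynchronous Multi-player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized asynchronous multi-player multi-armed bandits (MP-MAB), players come and go without notice and share no clock. A departure can be discovered only by risking a collision, so every low-regret algorithm asks its players to make costly probes. Existing algorithms assume that the players obey. We ask how small the gain $G$ from disobeying can be made, and at what price in regret $R$.

We show that the optimal trade-off is $R\cdot G=\Theta(MT)$, where $M$ is the total number of players and $T$ is the horizon. For any fixed arms with distinct means and $2\le M\le T^{1/3}$, this holds up to constant factors for every regret level from the minimax order $\sqrt{MT}$ to order $T/\log T$. Logarithmic gain therefore requires nearly linear regret, whereas synchronous players can make both quantities logarithmic. The lower bound uses the fact that a newcomer can pose as an incumbent. The matching algorithm lets players rotate over the best arms and audit one another, in such a way that neither skipping an audit nor provoking a restart is profitable.

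## 1 Introduction

In the MP-MAB problem, several players repeatedly choose among $K$ arms with unknown mean rewards. Players who choose the same arm collide and earn nothing. The model describes radios that share a set of channels, and performance is measured by the regret of the whole group.

Radios usually belong to different owners, who care about their own rewards. Boursier and Perchet (2020) therefore studied how much one player can gain by deviating from the common algorithm. When all players start together and stay until the end, they obtained regret $O(\log T)$ and gain $O(\log T)$ simultaneously.

Fan, Zhao, Li and Wang (2025) studied a model in which players join and leave at arbitrary times and have no global clock. Their algorithm ACE has regret $O(M\sqrt{T\log T})$ for fixed arms. To detect departures, an ACE player occasionally probes arms that she believes to be occupied.

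Probing creates two opposite temptations. If probes are rare, good arms stay vacant for long periods, and a better-informed player profits by taking them early. If probes are frequent, a player profits by skipping hers. Balancing the two suggests that the gain cannot fall below order $\sqrt T$. We show that it can, and we determine the cost in regret. Further related work is discussed in Appendix A.

### 1.1 Our Contribution

We prove that the least gain compatible with regret $r$ is $\Theta(MT/r)$, over the range given in Corollary 3. For fixed $M$, for example, regret $T^{2/3}$ allows gain $T^{1/3}$ and no less. Every exact Nash equilibrium has linear regret. There are three difficulties.

**(i) The lower bound must hold for a single player.** An algorithm could protect a long-lived player from her neighbors' departures by leaving her on the best arm, as ACE does. We show that this is itself manipulable, because a newcomer can simulate a long past. The long-lived player must therefore share the best arm, and each departure then adds to her possible gain.

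**(ii) Probes must be compulsory.** When $r\gg\sqrt{MT}$, a player spends far more on probes than the gain we may allow her. She must be unable to save even a small constant fraction of this cost.

**(iii) Deviations must be deterred without coordination.** A cheater looks like a departure or an arrival. The other players must respond without a common clock, without knowing how many they are, and possibly without ever having sampled the arm that she occupies.

Our algorithm, **Contest and Audited Rotation (CAR)**, resolves (ii) and (iii). It observes only rewards and collision indicators, and it allows as many active players as there are arms.

## 2 Preliminaries

We use the model of Fan et al. (2025). There are $K\ge2$ arms and $T$ steps. Arm $k$ produces independent, identically distributed values $X_k(t)\in[0,1]$ with mean $\mu_k$. We number the arms so that $\mu_1>\dots>\mu_K$. The players share names for the arms but do not know this order. Define

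$$\Delta:=\min_{k<K}(\mu_k-\mu_{k+1}),\qquad \delta:=\mu_1-\mu_2,\qquad S_n:=\sum_{k\le n}\mu_k,\qquad \bar\mu_n:=S_n/n .$$

A *schedule* is a list of at most $M$ intervals $I_j\subseteq[T]$, fixed in advance. Player $j$ is active during $I_j$, and $m_t$ is the number of active players at step $t$.

An active player pulls an arm $\pi^j(t)$. She observes the collision indicator $\eta^j(t)$ and her reward $(1-\eta^j(t))X_{\pi^j(t)}(t)$. She is told neither $t$ nor the schedule. All players are given the same algorithm and use independent private randomness.

**Assumption 1.** $m_t\le K$ for all $t$.

Let $U_j$ be the expected total reward of player $j$ when everyone follows the algorithm. Let $U_j(\sigma)$ be her expected total reward when she alone switches to a strategy $\sigma$. For given arms, the *regret* and the *gain* of the algorithm are

$$R:=\sup_{\text{schedules}}\Big(\sum_{t\le T}S_{m_t}-\sum_jU_j\Big),\qquad G:=\sup_{\text{schedules},\,j,\,\sigma}\big(U_j(\sigma)-U_j\big).$$

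Thus the algorithm is a $G$-Nash equilibrium on every schedule. As in Boursier and Perchet (2020), $\sigma$ may depend on the parameters of the problem, which here include the schedule. Our upper bound holds even if the deviator also sees everything that the other players did and observed in earlier steps. Players who follow the algorithm are called *honest*.

## 3 Algorithm

CAR cycles through three phases. In the *contest* phase, players learn the means and play in a way that leaves any deviator with less than her fair share. In the *join* phase, they count themselves and take distinct positions. In the *rotation* phase, they share the best arms and audit one another.

### 3.1 Notations

The inputs are $K$ and an integer $L$, which controls the frequency of audits. Set

$$q:=\frac1{20K},\qquad A:=2000K^4,\qquad D:=AL,\qquad P:=AD,\qquad W:=AP .$$

Let $\mathbf u$ be the uniform distribution on the arms, and let $k^\circ$ be an arbitrary arm fixed in the code.

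A player is a *learner* until she has $L$ collision-free rewards from every arm. Her *target* is an arm with the fewest such rewards so far, with ties broken by a fixed rule. When she finishes learning, she permanently sets $\hat\mu_k$ to the average of the first $L$ such rewards from arm $k$. From then on, "arm $k$" in her code means the arm with the $k$-th largest estimate.

Suppose that her last $L$ pulls were drawn from distributions $p(s)$ whose entries are all at least $q/K$. She then estimates how often arm $k$ was free, and how many arms were occupied, by

$$\hat f_k(t):=\frac1L\sum_{s=t-L+1}^{t}\frac{\mathbb 1[\pi(s)=k,\ \eta(s)=0]}{p_k(s)},\qquad \hat O(t):=K-\sum_k\hat f_k(t). \tag{1}$$

Arm $k$ is *open* for her at step $t$ if $\hat f_k(t)\ge1/(4K)$.

### 3.2 Contest Phase

A player starts a new contest phase when she arrives, when she finishes learning, and when she abandons a rotation. Her *age* is the number of steps completed in this phase. From age $L$ on, she computes (1) after every step. The following rules use only estimates from the current phase.

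1. **Call.** She cuts the phase into frames of $P$ steps, each ending with a call of $D+3L$ steps. In a call she is first *on duty* for $L$ steps. She then selects the arm with the largest current $\hat f_k$ and *holds* it for $D+L$ steps. Finally, she is on duty for $L$ more steps.
2. **Answer.** If some arm was open at step $t-D$ and at no step of $(t-D,t]$, she is on duty for the $2L$ steps after $t$.
3. **Pull.** If she holds an arm, she pulls it with probability $1-q$ and draws from $\mathbf u$ otherwise. If she is on duty and holds no arm, she draws from $\mathbf u$. In all other steps she *presses*: she draws from $w+(1-\sum_kw_k)\mathbf u$, with $w$ defined below.
4. **Exit.** A player who is not a learner exits as an *initiator* when her age reaches $3W$. She exits earlier, as a *follower*, if her age is at least $W$ and $k^\circ$ was not open at any of the last $3P$ steps.

Let $O^*$ be the maximum of $0$ and her values of $\hat O$ over the preceding $3P$ steps. Put

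$$b:=\min\{K,\ 1+\lfloor1.6\,O^*+0.1\rfloor\},\qquad \gamma:=\min\Big\{\frac12,\frac{4\ln K}{b}\Big\}.$$

A learner sets $w_k=\gamma$ on her target and $w_k=0$ elsewhere. Any other player sets, with $0/0:=0$,

$$w_k:=\min\Big\{\gamma,\ \frac{0.9\,\hat\mu_k}{\hat\mu_1+\dots+\hat\mu_b}\Big\}\quad(k\le b),\qquad w_k:=0\quad(k>b).$$

**Remark 1.** A deviator can create collisions but cannot hide them, so she cannot suppress a call. Calls make all honest players draw uniformly at the same time, which keeps $b$ within a factor $1.6$ of $m_t$. False calls take up little time, because each arm triggers at most one answer in $D$ steps. If the deviator blocks an arm to prevent learning, that arm becomes the learners' target and is pressed. Together these rules address difficulty (iii).

### 3.3 Join Phase

After exiting, a player goes through three stages.

1. An initiator pulls $k^\circ$ for $4P$ steps. A follower skips this stage.
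2. She draws from $\mathbf u$ for $16P+L$ steps and computes (1) on steps $8P+1,\dots,8P+L$ of this stage. Her *count* $\hat n\in[K]$ is the integer for which $K(1-1/K)^{\hat n-1}$ is closest to $\sum_k\hat f_k$.
3. This stage lasts $8P+L$ steps. She draws uniformly from $[\hat n]$ until a pull is collision-free. From that arm on, she follows the cycle $1\to2\to\dots\to\hat n\to1$, advancing once per step. If no pull is collision-free, she starts cycling from her last arm when the stage ends.

### 3.4 Rotation Phase

The player continues along her cycle. We say that she is *due* on the arm that it prescribes. She cuts the phase into *periods* of $\hat nL$ steps.

The first $\hat n-1$ times in a period that she is due on arm $\hat n$, she *audits* instead. That is, she pulls an arm drawn uniformly from those in $[\hat n-1]$ that she has not yet audited in this period. A collision at a step when she is not auditing is called a *visit*.

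She abandons the rotation as soon as one of the following occurs within the current phase.

- **(F1)** An audit produces no collision.
- **(F2)** The last $L$ steps contain more than $L/(40K^2)$ collisions.
- **(F3)** For some $s$, the last $s$ steps contain fewer than $(\hat n-1)(s-10P)/(\hat nL)$ visits.

When $n$ players rotate correctly, each loses $(n-1)\mu_n$ per period by auditing and $S_{n-1}$ per period by being audited. Her average reward per step is

$$v_n:=\bar\mu_n-\frac{S_{n-1}+(n-1)\mu_n}{nL}\ \ge\ \Big(1-\frac2L\Big)\bar\mu_n. \tag{2}$$

**Remark 2.** Rule (F1) forces a player to receive audits, and (F3) forces her to make them. Audits are scheduled when the auditor is due on the worst shared arm. Hence there is no cheaper time to make them, and the arm that the auditor vacates tempts nobody. This addresses difficulty (ii).

## 4 Theoretical Analysis

**Theorem 1.** *There is an absolute constant $c_0$ such that, if $L\ge c_0(K^6+\Delta^{-2})\ln(KT)$, then CAR satisfies*

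$$R\le\frac{2KT}{L}+21KMW,\qquad G\le24MW,\qquad\text{where } W=O(K^{12}L).$$

**Theorem 2.** *Let $2\le M\le T$. Every algorithm satisfies $R\ge\delta\sqrt{MT}/42$. Moreover, if $R\le r$ with $1\le r\le\delta T/17$, then*

$$G\ \ge\ \frac{\delta^2\,T}{280\,r}\,\min\{M-1,\lfloor\sqrt r\rfloor\}.$$

*Both bounds hold even if the players know the reward distributions, share a clock, and at most two are active at once.*

**Corollary 3.** *Fix the arms, and let $G^*(r)$ be the infimum of $G$ over algorithms with $R\le r$. There is a constant $c=c(K,\Delta)$ such that, for $M,T\ge2$ and*

$$\max\{c\sqrt{MT},\,M^2\}\le r\le \frac{T}{c\ln T},$$

*we have $G^*(r)=\Theta(MT/r)$, with constants depending only on $K$ and $\Delta$. For $M\le T^{1/3}$, the condition $r\ge M^2$ is redundant.*

*Proof.* For the upper bound, apply Theorem 1 with $L=\lceil4KT/r\rceil$. For large $c$, this $L$ is admissible and each of the two regret terms is at most $r/2$. The lower bound is Theorem 2. ∎

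Theorem 2 is proved in Appendix C. We now derive Theorem 1 from six lemmas, whose proofs are in Appendix B.

*Proof of Theorem 1.* Fix a schedule and at most one deviator $d$. Let $\mathcal G_t$ contain the history before step $t$ and the deviator's arm at step $t$. Given $\mathcal G_t$, the honest players draw their arms independently. Let $\varphi^j_k(t)$ be the conditional probability that no player other than $j$ pulls arm $k$.

We consider three failure events, each concerning some honest player $j$.

- $\mathcal E_1$: some $\hat\mu^j_k$ differs from $\mu_k$ by more than $\Delta/40$.
- $\mathcal E_2$: some computed $\hat f^j_k(t)$ differs by more than $q$ from the average of $\varphi^j_k$ over its window.
- $\mathcal E_3$: in some $L$ consecutive steps, her number of collisions differs by at least $L/(40K^2)$ from the sum of its conditional probabilities.

**Lemma 4.** $\Pr[\mathcal E_1\cup\mathcal E_2\cup\mathcal E_3]\le1/T$.

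Let $\tau$ be the step at whose end the first failure occurs, or $T$ if there is none. The event $\{t\le\tau\}$ is $\mathcal G_t$-measurable, and up to $\tau$ all honest non-learners rank the arms correctly. Put $I:=I_d\cap[1,\tau]$, or $I:=[1,\tau]$ if nobody deviates. All statements below concern steps of $I$ with $m_t\ge1$.

A *change* is an arrival, a departure, the start of an honest contest phase, or an honest exit. It is dated at the first step with the new status. Step $t$ is *calm* if no change occurs in $(t-30P,t]$.

**Lemma 5.** *At a calm step with $m_t=n$, one of the following holds.*

*(a) At least one honest player is active, all honest players are in contest, and each has $n\le b^j\le1.6n$. If nobody deviates, no player exits as a follower after this step.*

*(b) All honest players are in rotation, and no two of their cycles ever meet.*

Call a step *bad* if at least one of the following holds.

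- **(B1)** It is not calm.
- **(B2)** An honest player holds an arm or is on duty.
- **(B3)** An honest learner has a target that no deviator pulls.
- **(B4)** An honest player in rotation has $\hat n^j>m_t$.

Every other step is a *good contest step* or a *good rotation step*, according to Lemma 5. A *run* is a maximal interval of good rotation steps. Write $y_j(t):=(1-\eta^j(t))\mu_{\pi^j(t)}$, which has the same expectation as the reward of player $j$.

**Lemma 6.** *At a good contest step, $\mathbb E[y_d(t)\mid\mathcal G_t]\le v_{m_t}-\mu_1/(20K^2)$. At a step satisfying (B3) but neither (B1) nor (B2), some learner obtains a collision-free reward from her target with conditional probability at least $K^{-9}$.*

**Lemma 7.** *On a run $V$ with $n$ active players, $\sum_{t\in V}y_d(t)\le|V|v_n+\mu_1P$. If nobody deviates, every active player has $\sum_{t\in V}y_j(t)\ge|V|v_n-P$.*

Let $C$ be the number of steps at which some honest player is in contest. Let $Y$ be the number of bad steps plus $P$ times the number of runs.

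**Lemma 8.** $\mathbb E[Y]\le\mathbb E[C]/(40K^2)+MW$.

**Lemma 9.** *If nobody deviates, there are at most $18MW$ good contest steps.*

Put $\Phi_j:=\sum_{t\in I_j}v_{m_t}$. There are at least $C-Y$ good contest steps. By Lemmas 4 and 6–8,

$$U_d(\sigma)-\Phi_d\le\underbrace{\mu_1\mathbb E[Y]}_{\text{bad steps and runs}}-\underbrace{\frac{\mu_1\,\mathbb E[C-Y]}{20K^2}}_{\text{good contest steps}}+\underbrace{1}_{\text{after }\tau}\le\mu_1\Big(2\mathbb E[Y]-\frac{\mathbb E[C]}{20K^2}\Big)+1\le3MW. \tag{3}$$

The deviator may provoke any number of restarts, but the contest steps that they require cancel what she takes during them.

If nobody deviates, Lemma 9 gives $C\le Y+18MW$, and Lemma 8 then gives $\mathbb E[Y]\le2MW$. A player falls short of $v_{m_t}$ by at most $1$ per step outside the runs, and by at most $P$ in total on each run. Hence

$$\Phi_j-U_j\le\mathbb E[Y]+18MW+1\le21MW .$$

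Together with (3), this proves $G\le24MW$. At most $K$ players are active at once, so the same count gives $\sum_j(\Phi_j-U_j)\le21KMW$. Finally, $S_n-nv_n\le2K/L$ by (2), which proves the regret bound. ∎

## 5 Limitations and Future Work

The bounds match in $M$, $T$ and $r$, but not in $K$ or the gaps. The constants of CAR were chosen to shorten the proofs. They are far too large for practice, and we report no experiments.

For $M>T^{1/3}$, the part of the frontier with $r<M^2$ remains open. There, Theorem 2 gives only $G=\Omega(T/\sqrt r)$. Keeping newcomers on inferior arms for a limited time may attain this rate.

Our notion of gain is a worst case over schedules, and one of the deviations in the lower bound uses knowledge of when the deviator is alone. A player who has only a prior over schedules may gain less. We also do not treat joint deviations by several players.

## References

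- S. Arroues-Paykin, E. Boursier and V. Perchet (2026). Approximating optimal policies in heterogeneous asynchronous multi-player bandits. arXiv:2610.18514.
- O. Avner and S. Mannor (2014). Concurrent bandits and cognitive radio networks. *ECML PKDD*.
- E. Boursier and V. Perchet (2019). SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*.
- E. Boursier and V. Perchet (2020). Selfish robustness and equilibria in multi-player bandits. *COLT*.
- J. Chen, M. Gao and Z. Zhang (2026). Decentralized dynamic stable matching. arXiv:2610.41912.
- H. Diamond (1982). Minimax policies for unobservable inspections. *Mathematics of Operations Research* 7(1).
- J. Fan, C. Zhao, S. Li and S. Wang (2025). Decentralized asynchronous multi-player bandits. arXiv:2509.25824.
- E. Friedman and P. Resnick (2001). The social cost of cheap pseudonyms. *Journal of Economics & Management Strategy* 10(2).
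- A. Garivier and E. Moulines (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.
- J. Newsome, E. Shi, D. Song and A. Perrig (2004). The Sybil attack in sensor networks: Analysis and defenses. *IPSN*.
- J. Rosenski, O. Shamir and L. Szlak (2016). Multi-player bandits – a musical chairs approach. *ICML*.
- R. Xu, H. Wang, X. Zhang, B. Li and P. Cui (2023). Competing for shareable arms in multi-player multi-armed bandits. *ICML*.

## A Related Work

Changing populations of obedient players were studied by Avner and Mannor (2014), by Rosenski et al. (2016) with a shared clock, by Boursier and Perchet (2019) with arrivals only, and by Fan et al. (2025). Arroues-Paykin et al. (2026) study players who are activated at random in each step, including a non-cooperative variant. Chen et al. (2026) study stable matching with unannounced arrivals and departures.

The closest work on incentives is Boursier and Perchet (2020). Their positive results assume a fixed population whose members observe $X_k(t)$ even when they collide. They also point out that first-come-first-served algorithms are manipulable. Xu et al. (2023) treat selfish players with shareable arms, again for a fixed population. We know of no earlier bound relating regret to gain under silent departures.

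| | Population | Shared clock | Regret | Gain |
|---|---|---|---|---|
| Rosenski et al. (2016) | arrivals and departures | yes | $\tilde O(\sqrt{MT})$ | not studied |
| Boursier and Perchet (2020) | fixed | yes | $O(\log T)$ | $O(\log T)$ |
| Fan et al. (2025) | arrivals and departures | no | $O(M\sqrt{T\log T})$ | not studied |
| Corollary 3 | arrivals and departures | no | $r$ | $\Theta(MT/r)$ |

*Table 1: Guarantees for fixed arms.*

Several of our ingredients come from earlier work.

- Counting by uniform play and musical chairs are due to Rosenski et al. (2016).
- Boursier and Perchet (2020) use rotation for fairness and punish by playing better arms more often.
- Testing an identity on a randomly chosen channel appears in Newsome et al. (2004).
- Making each restart costly resembles the dues of Friedman and Resnick (2001).
- Hiding a change in a rarely inspected window is the argument of Garivier and Moulines (2011). The underlying trade-off between inspections and delay is classical (Diamond, 1982).

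## B Proofs of the Lemmas for Theorem 1

### Proof of Lemma 4

The arm values at a step are independent of the past and of the arms pulled at that step. Hence a player's successive collision-free rewards from one arm are independent samples of that arm. We apply Lemma 12 in three ways.

- For $\mathcal E_1$, take $a=1$ and $x=\Delta/40$.
- For $\mathcal E_2$, take $a=20K^2$ and $x=q$. Use the summand of (1) at steps where all entries of $p(s)$ are at least $q/K$, and $0$ at other steps. At the former steps its conditional mean is $\varphi^j_k(s)$.
- For $\mathcal E_3$, take $a=1$ and $x=1/(40K^2)$.

There are at most $KT$ pairs consisting of a step and an active player. A union bound over at most $3K^2T$ events gives the claim for large $c_0$. ∎

### Proof of Lemma 5

Let $t$ be calm. The join phase lasts at most $29P$ steps. So each honest player has been either in the same contest phase since $t-30P$, or in the same rotation phase since $t-P$.

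Suppose that both kinds of player exist. A player in contest pulls every arm with probability at least $q/K=1/(20K^2)$. Since $\mathcal E_3$ has not occurred, each rotating player had more than $L/(40K^2)$ collisions in $[t-L,t)$. Then (F2) fires, which contradicts calmness.

Suppose that all honest players rotate. If two cycles ever meet, they meet at least once in every $K^2$ steps. Each player audits at most $2K$ times in $L$ steps. The two players therefore collided at least $\lfloor L/K^2\rfloor-4K$ times in $[t-L,t)$, and (F2) fires again. This proves (b).

Suppose now that all honest players are in contest. On $[t-30P,t]$, their holds repeat with period $P$, and each period has at most $K$ holds of length $D+L$. Since $P\ge K(D+2L)$, some hold is followed by $L$ steps in which nobody holds. Choose such a hold, by player $j$ on arm $k$, starting at $t_0\in[t-2P,t-P)$. We claim that all honest players draw from $\mathbf u$ throughout

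$$H:=[t_0+D+L,\ t_0+D+2L).$$

Player $j$ is on duty during $H$ by the call rule. Consider an honest player $i\ne j$.

At every step, $\sum_{k'}\varphi^j_{k'}\ge K-n+1\ge1$. By the choice of $k$, the average of $\varphi^j_k$ over $[t_0-L,t_0)$ is at least $1/K-2q$. Player $j$ draws uniformly in that window, so $\varphi^i_k\ge(1-1/K)\varphi^j_k\ge\varphi^j_k/2$ there. Thus

$$\hat f^i_k(t_0-1)\ge\frac1{2K}-2q\ge\frac1{4K},$$

and $k$ is open for $i$ at $t_0-1$.

During the hold, $\varphi^i_k\le q$. Hence $\hat f^i_k\le2q<1/(4K)$ on $[t_0+L-1,\ t_0+D+L-1]$. Let $s\in[t_0-1,t_0+L-2]$ be the last earlier step at which $k$ is open for $i$. The answer rule puts $i$ on duty during $(s+D,s+D+2L]$, which contains $H$. This proves the claim.

During $H$, every honest player $i$ has

$$\sum_{k'}\varphi^i_{k'}=K(1-1/K)^{n-1}.$$

This also holds in the presence of a deviator, whichever arm she pulls, because the sum is then $(K-1)(1-1/K)^{n-2}$. Since $n-1\le K$, concavity gives

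$$K-K(1-1/K)^{n-1}\ge K\big(1-e^{-(n-1)/K}\big)\ge(1-1/e)(n-1).$$

On the other hand, the other players never occupy more than $n-1$ arms. The error in $\hat O$ is at most $Kq=0.05$, so at step $t$,

$$(1-1/e)(n-1)-0.05\le O^*\le n-1+0.05 .$$

Since $1.6(1-1/e)>1$, it follows that $n\le b^i\le1.6n$.

If nobody deviates, then $\varphi^i_{k^\circ}\ge1/e$ during $H$. So $k^\circ$ is open for everyone at the end of $H$, and nobody exits as a follower after step $t$. ∎

### Proof of Lemma 6

In both parts, all honest players press and have $n\le b^j\le1.6n$, where $n=m_t$. Since $w_k\le\sum_{k'}w_{k'}\le0.9$, their distributions satisfy

$$(1-w_k)\Big(1-\frac1K\Big)\le1-p_k\le(1-w_k)\Big(1-\frac1{10K}\Big). \tag{4}$$

For the first part, we have $n\ge2$. Let the deviator pull arm $k$, which is then the target of every learner. We show that

$$\mu_k\prod_{j\ne d}(1-w^j_k)\le\bar\mu_n. \tag{5}$$

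This is clear for $k\ge n$. For $k<n$, we have $\mu_k\ge\Delta$, and hence $\hat\mu_k\ge0.975\mu_k$. Also $S_b\ge b\Delta/2$, so

$$\hat\mu_1+\dots+\hat\mu_b\le1.05S_b\le1.68S_n .$$

Every honest player, learner or not, therefore has

$$w^j_k\ge x:=\min\Big\{\frac{2.5\ln K}{n},\ \frac{\mu_k}{2S_n}\Big\}.$$

If the first term attains the minimum, then $(1-x)^{n-1}\le K^{-1.25}\le1/n$, which gives (5). Otherwise,

$$\mu_k(1-x)^{n-1}=2S_n\,x(1-x)^{n-1}\le2\bar\mu_n(1-1/n)^{n-1}\le\bar\mu_n .$$

By (4) and (5), the deviator's conditional expected reward is at most $(1-\frac1{10K})\bar\mu_n$. The first claim follows from (2), $L\ge40K$ and $\bar\mu_n\ge\mu_1/K$.

For the second part, take a learner whose target $k$ is not pulled by a deviator. She pulls $k$ with probability at least $\gamma\ge1/K$. Every other honest player has $w_k\le\min\{1/2,\,4\ln K/n\}$, so $1-w_k\ge4^{-w_k}$. By (4), they all avoid $k$ with probability at least $4^{-4\ln K}/e\ge K^{-8}$. ∎

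### Proof of Lemma 7

On a run, all counts satisfy $\hat n^j\le n$ and the honest cycles never meet. Suppose first that there is a deviator. If she is alone, the claim holds because $v_1=\mu_1$. Otherwise there are two cases.

*Case 1: some count is smaller than $n$.* Let $a_j(t)$ be the arm on which the honest player $j$ is due. At a step without audits,

$$y_d(t)\le S_n-\sum_{j\ne d}\mu_{a_j(t)} .$$

The right side is always nonnegative, so each step with an audit adds at most $\mu_1$ to this bound. There are at most $K|V|/L+2K^2$ such steps.

Moreover, $\sum_{t\in V}\mu_{a_j(t)}\ge|V|\bar\mu_{\hat n^j}-K\mu_1$. Every $\bar\mu_{\hat n^j}$ is at least $\bar\mu_n$, and one of them is at least $\bar\mu_{n-1}\ge\bar\mu_n+\Delta/2$. Since $(K+2)/L\le\Delta/2$,

$$\sum_{t\in V}y_d(t)\le|V|\Big(\bar\mu_n-\frac\Delta2+\frac KL\Big)+3K^2\mu_1\le|V|v_n+\mu_1P .$$

*Case 2: all counts equal $n$.* Let $a(t)$ be the one arm of $[n]$ on which no honest player is due. It follows the same cycle. Only the player due on arm $n$ can audit. Hence every arm better than $a(t)$ is pulled by an honest player, and $y_d(t)\le\mu_{a(t)}$.

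Put $x:=|V|/(nL)$. For each honest player, $V$ contains at least $x-2$ of her periods and meets at most $x+2$. We identify two kinds of step at which the deviator earns nothing.

First, whenever the honest player $i$ is due on arm $n$, the arm $a(t)$ equals a fixed $k_i\in[n-1]$. These $n-1$ arms are distinct. Player $i$ audits $k_i$ once per period. Unless this happens at the last step of $V$, the audit must collide, since otherwise (F1) would cause a change inside $V$. Only the deviator can supply that collision. These steps cost her at least $(x-2)S_{n-1}-\mu_1$ relative to $\sum_{t\in V}\mu_{a(t)}$.

Second, (F3) does not fire on the first $|V|-1$ steps of $V$. So each honest player $j$ receives at least $(n-1)(|V|-1-10P)/(nL)$ visits in those steps. Each of the other $n-2$ honest players visits $j$ once per period, which accounts for at most $(n-2)(x+2)$ visits. The deviator must therefore pull the arm on which $j$ is due at least $x-11P/L-2K$ times.

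At these steps she is not on $a(t)$, so they are distinct from steps of the first kind. They are also distinct for different $j$. Each costs her at least $\mu_n$.

Since $\sum_{t\in V}\mu_{a(t)}\le|V|\bar\mu_n+K\mu_1$, we obtain

$$\sum_{t\in V}y_d(t)\le|V|\bar\mu_n-x\big(S_{n-1}+(n-1)\mu_n\big)+\mu_1\Big(3K+1+2K^2+\frac{11KP}L\Big)\le|V|v_n+\mu_1P .$$

Now suppose that nobody deviates. The $n$ cycles stay within $[n]$ and never meet, so one of them is on arm $n$ at every step. A cycle is on arm $n$ with frequency $1/n$ if its length is $n$, and never otherwise. Hence all counts equal $n$. Each player earns at least

$$|V|\bar\mu_n-K-(x+2)\big(S_{n-1}+(n-1)\mu_n\big)\ge|V|v_n-P.\qquad∎$$

### Proof of Lemma 8

Let $N_0$ be the number of exits in $I$. Each exit follows at least $W$ consecutive contest steps of the exiting player. For all but at most $K$ exits, those steps lie in $I$. Thus $N_0\le KC/W+K$. Define

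$$N:=4M+2N_0+2K\le4(M+K)+2KC/W .$$

At most $N_0+K$ rotation phases meet $I$, and at most $2M+N_0+K$ contest phases start in $I$. So $N$ bounds each of the following: the number of changes in $I$, the number of contest phases meeting $I$, and the number of rotation phases meeting $I$.

*(B1) and runs.* The first step of $I$ with an active player is an arrival. Hence at most $30PN$ steps are not calm. Phases and counts are constant on a calm interval, so each run is a maximal calm interval. There are therefore at most $N$ runs.

*(B2).* Consider $s$ consecutive steps of one contest phase. Calls take at most $2D(s/P+2)$ of them. Answers triggered by the same arm are more than $D$ steps apart, so answers take at most $2KL(s/D+2)$. The sum is at most $3Ks/A+P$. Summing over contest phases gives at most $3K^2C/A+PN$ steps.

*(B3).* Learners collect at most $MKL$ collision-free rewards from their targets in total. By Lemma 6, the expected number of these steps not already counted is at most $K^{10}ML$.

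*(B4).* Consider the first audit of a period, made while $\hat n^j>m_t$. The audited arm is uniform on $[\hat n^j-1]$, and the other players occupy at most $\hat n^j-2$ arms. So (F1) ends the phase with conditional probability at least $1/K$. The expected number of such audits is therefore at most $K\,\mathbb E[N]$.

An interval of $s$ steps of one rotation phase contains at least $s/(KL)-1$ first audits. A maximal interval with $\hat n^j>m_t$ begins either at the phase's first step in $I$ or at a departure. There are thus at most $N+KM\le KN$ such intervals. The expected number of (B4) steps is at most $2K^2L\,\mathbb E[N]\le P\,\mathbb E[N]$.

Adding these bounds,

$$\begin{aligned}\mathbb E[Y]&\le33P\,\mathbb E[N]+\frac{3K^2}A\mathbb E[C]+K^{10}ML\\&\le\frac{66K+3K^2}{A}\mathbb E[C]+132P(M+K)+K^{10}ML\ \le\ \frac{\mathbb E[C]}{40K^2}+MW.\qquad∎\end{aligned}$$

### Proof of Lemma 9

When nobody deviates, every step with a learner is bad. The steps without learners form at most $3M$ maximal intervals with a fixed set of players. Let $V$ be one of them, with $n$ players. It suffices to show that $V$ has at most $6W$ calm steps at which someone is in contest. We first describe a successful restart.

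**Lemma 10.** *Suppose that all players were in contest at step $t_0-1\in V$ and had age at least $W$ after it, and that an initiator starts her join phase at $t_0$. Then nobody is in contest from step $t_0+4P$ until the end of $V$.*

*Proof.* Every other player's pull of $k^\circ$ in $[t_0,t_0+4P)$ collides. So every player exits by step $t_0+3P+L$, and everyone begins stage 2 in $[t_0,t_0+8P]$.

All players thus draw uniformly during $[t_0+8P,\ t_0+16P+L)$, which contains every measurement window. Consecutive values of $K(1-1/K)^{\hat n-1}$ differ by at least $1/e$, while the estimation error is at most $0.05$. So every count equals $n$.

In stage 3, each random pull is collision-free with probability at least $1/n$. Since $\mathcal E_3$ has not occurred, each player starts cycling within $L$ steps. All have done so before step $t_0+24P+2L$, and nobody audits before then. Each cycle starts from a collision-free pull, so the cycles never meet.

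From then on, at most one player audits at a time, so (F1) never fires. Each player has at most $4K$ collisions in any $L$ steps of her rotation, so (F2) never fires.

The rotations start within $8P$ steps of one another. Hence any $s$ consecutive steps of one player's rotation contain at least

$$\frac{s-8P}{nL}-2\ge\frac{s-10P}{nL}$$

complete periods of each other player. Each such period brings one visit, so (F3) never fires. ∎

In any $W/4$ consecutive steps of $V$, each player exits at most once and starts a contest phase at most twice. These steps therefore include at most $3K+1$ steps with a change. Since $W=AP$, they include a calm step.

Let $t_1$ be the first calm step of $V$ at which someone is in contest. By Lemma 5, everyone is in contest, and the next change is the exit of an initiator. It occurs at some $t_2\le t_1+3W$. Let $t_3$ be the first calm step after $t_2$ at which someone, and hence everyone, is in contest. If any of these steps does not exist in $V$, the required bound already holds.

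We claim that all ages at $t_3$ are at most $2W$. Every player whose age at $t_2$ is at least $W$ exits within $4P$ steps, and $t_3\ge t_2+30P$. So each contest phase in progress at $t_3$ has at most $W$ steps before $t_2$. Its part in $[t_2,t_3)$ contains no calm step, and so has fewer than $W/4$ steps. This proves the claim.

By Lemma 5 again, the next change after $t_3$ is the exit of an initiator, between $W$ and $3W$ steps later. All ages are then at least $W$, and Lemma 10 applies. Every calm step of $V$ with someone in contest thus lies within $3W$ steps after $t_1$ or after $t_3$. ∎

## C Proof of Theorem 2

We first show that an incumbent cannot keep the best arm.

**Lemma 11.** *Suppose that exactly two players are active throughout an interval $V$: a host, and a guest who arrives at the first step of $V$. Let $\rho$ be the expected regret on $V$. Let $x$ be the expected number of steps of $V$ at which the host does not pull arm 1. Then*

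$$\delta x\ge\delta|V|/2-G-\rho .$$

*If the host also arrives at the first step of $V$, the term $G$ can be omitted.*

*Proof.* Let $u$ be the host's expected reward on $V$. Consider a second schedule with only two players, both active exactly on $V$. By symmetry, each earns at most $|V|\bar\mu_2$ when both are honest.

One of them may instead privately simulate the first schedule up to the start of $V$, and then run the algorithm from the simulated host's state. The play on $V$ then has the same law as in the first schedule, so she earns $u$. Thus $u\le|V|\bar\mu_2+G$. If the host is new, symmetry gives this without $G$.

The guest earns at most $\mu_2$ in expectation when the host pulls arm 1, and at most $\mu_1$ otherwise. Hence

$$u\ge|V|S_2-\rho-\big(|V|\mu_2+\delta x\big)=|V|\mu_1-\rho-\delta x .$$

Comparing the two bounds on $u$ proves the lemma. ∎

**A random schedule.** Take positive integers $B\le M-1$, $J$ and $\ell$ with $BJ\ell\le T$. Divide the first $BJ\ell$ steps into $B$ blocks, each made of $J$ windows of length $\ell$. One host is active in all blocks.

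Guest $i$ arrives at the start of block $i$ and stays for $Z_i$ windows, where $Z_i=0$ means that she is absent. The $Z_i$ are independent. Each equals $J$ with probability $1/2$, and equals each of $0,\dots,J-1$ with probability $1/(2J)$.

Given $Z_1,\dots,Z_{i-1}$, let $\rho_i$ and $x_i$ be the quantities of Lemma 11 for block $i$ when $Z_i=J$. Let $c_i$ be the corresponding expected number of collision steps. A collision costs $S_2\ge\delta$, so $\delta c_i\le\rho_i$. Expected regret is nonnegative at every step, so

$$\sum_i\mathbb E[\rho_i]\le2R .$$

**The host's loss when alone.** Couple the play with $Z_i=z<J$ to the play with $Z_i=J$, using the same random bits and arm values. The host behaves identically through window $z+1$, unless the second play has a collision in that window.

Summing over $z$, the expected number of steps of block $i$ at which she is alone and not on arm 1 is at least $(x_i-\ell c_i)/(2J)$. Each such step loses at least $\delta$.

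Let $\Lambda$ be the expected regret incurred while she is alone, averaged over the random schedule. By Lemma 11,

$$\Lambda\ge\frac1{2J}\sum_{i\le B}\mathbb E\Big[\frac{\delta J\ell}2-G-\rho_i-\ell\rho_i\Big]\ge\frac1{2J}\Big(\frac{\delta BJ\ell}2-BG-4\ell R\Big). \tag{6}$$

**She can recover this loss.** On a fixed schedule, let the host pull arm 1 whenever she is alone. At those steps, she feeds her algorithm a simulated collision-free reward from the arm that it prescribed. At all other steps, she obeys it.

The law of the play during the guests' stays is unchanged, so she gains exactly the regret incurred while alone. Averaging over schedules gives $G\ge\Lambda$. Thus (6) yields

$$(2J+B)\,G+4\ell R\ \ge\ \delta BJ\ell/2. \tag{7}$$

**The trade-off.** Choose

$$B=\min\{M-1,\lfloor\sqrt r\rfloor\},\qquad J=\Big\lceil\frac{16r}{\delta B}\Big\rceil,\qquad \ell=\Big\lfloor \frac T{BJ}\Big\rfloor .$$

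Then $BJ\le17r/\delta\le T$, so $\ell\ge1$ and $BJ\ell\ge T/2$. Also $4\ell R\le\delta BJ\ell/4$. Since $B^2\le r$, we have $2J+B\le35r/(\delta B)$. Substituting in (7),

$$G\ge\frac{\delta T}{8(2J+B)}\ge\frac{\delta^2BT}{280\,r}.$$

**The regret bound.** Repeat the construction with $B=\lfloor M/2\rfloor$ blocks and a new host in each block. By the last sentence of Lemma 11, (6) holds without the term $BG$.

Take $J=\ell=\lfloor\sqrt{T/B}\rfloor$. Since $R\ge\Lambda$, we get $6JR\ge\delta BJ^2/2$. Hence

$$R\ge\frac{\delta\sqrt{BT}}{24}\ge\frac{\delta\sqrt{MT}}{42}.$$

Every schedule used has at most two active players at a time. No step of the proof requires the players to be ignorant of the distributions or of the time. ∎

## D Technical Lemmas

**Lemma 12 (Azuma–Hoeffding).** *Let $(\mathcal F_s)$ be a filtration, and let $\xi_s\in[0,a]$ be $\mathcal F_{s+1}$-measurable. For every $x>0$,*

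$$\Pr\Big[\Big|\sum_{s=1}^L\big(\xi_s-\mathbb E[\xi_s\mid\mathcal F_s]\big)\Big|\ge xL\Big]\le2\exp\Big(-\frac{2Lx^2}{a^2}\Big).$$
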